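# Minimax Blockage Violation, up to Logarithms, for mmWave Beams Shared by Independent Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the beam prediction model of Li, Zhou, Zhang, Jiao and Li, one set of beams serves all $N$ vehicles of a time slot. The oracle must meet a blockage constraint for each vehicle, while the learner is charged its net violation over all vehicles and all $T$ slots. We determine the optimal violation up to logarithmic factors. We assume a fixed number of beams, stationary $\alpha$-Hölder channels with $\alpha\le1$, independent uniform contexts in $[0,1]^d$, a feasible oracle, and $N\le T$. Put $\varepsilon=(NT)^{-\alpha/(2\alpha+d)}$. Every policy whose worst-case regret is below a small constant times $NT$ has violation $\Omega(\sqrt{NT}+T\varepsilon)$ on some instance. We give an algorithm that nearly attains this bound, with near-optimal regret and no Slater margin. Thus the *total* violation falls as the crowd grows, from $T^{(\alpha+d)/(2\alpha+d)}$ at $N=1$ to $T^{(2\alpha+d)/(4\alpha+d)}$ at $N=T^{d/(4\alpha+d)}$. Under the same regret requirement, violation without cancellation has optimal order $\tilde\Theta(NT\varepsilon)$. If regret is disregarded, violation $\tilde O(\sqrt{NT})$ is attainable exactly when a slot has at least as many vehicles as there are beams.

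## 1. Introduction

A millimeter-wave base station can activate only a few beams at a time, and each of them may be blocked. Li et al. [1] cast the choice of beams as a contextual combinatorial bandit with a blockage constraint and delayed feedback. For their algorithm BPG they state a violation bound of order $T^{5/6}$, without tracking the number of vehicles per slot.

That number matters because of an unusual feature of their formulation. The vehicles of a slot share one action. The oracle faces a separate constraint for each of them (constraint (1b) of [1]), but the learner's violation is a single signed sum (definition (3) of [1]). A larger crowd exposes more vehicles to each mistake. It also supplies more data and restricts the oracle more tightly. *How small can the violation be, and how does it depend on the size of the crowd?*

We answer this question for stationary Hölder channels and independent uniform traffic with $N\le T$ vehicles per slot (Assumption 1). Table 1 gives the rates, where $\varepsilon=(NT)^{-\alpha/(2\alpha+d)}$ is the accuracy with which a channel can be learned from $NT$ samples.

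Table 1: Optimal worst-case rates, up to logarithms, among policies with regret at most a small constant times $NT$. The last two columns take $\alpha=1$ and $d=2$.

| Quantity | Rate | $N=1$ | $N=T^{1/3}$ |
|---|---|---|---|
| Violation $V$ | $\sqrt{NT}+T\varepsilon$ | $T^{3/4}$ | $T^{2/3}$ |
| Regret $R$ | $\sqrt{NT}+\sqrt N\,T\varepsilon$ | $T^{3/4}$ | $T^{5/6}$ |
| Violation without cancellation $V_+$ | $NT\varepsilon$ | $T^{3/4}$ | $T$ |

Our contributions concern the two violation rows. The regret row shows that the violation guarantee costs nothing in regret, up to logarithms.

*First*, we prove the lower bound on $V$ and match it with an algorithm, BPA. Summing $N$ independent estimation errors would suggest a loss of $\sqrt N\varepsilon$ per slot. BPA reduces this loss to about $\varepsilon$, the error of a single vehicle.

*Second*, we show that two standard approaches cannot reach this rate. A policy that competes with an oracle having one summed constraint per slot must have $V=\Omega(\sqrt N\,T\varepsilon)$. An analysis that bounds each vehicle's violation separately cannot go below $NT\varepsilon$ by more than a polylogarithmic factor.

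*Third*, we determine when giving up throughput helps. With $M$ beams and $N<M$, every policy has $V=\Omega(T^{(\alpha+d)/(2\alpha+d)})$. With $N\ge M$, violation $\tilde O(\sqrt{NT})$ is attainable. For fixed $N$ this requires linear regret.

In particular, for bounded $N$ under our assumptions, the exponent $5/6$ of [1] can be lowered when $d<4\alpha$ and cannot hold when $d>4\alpha$.

Sec. 2 discusses earlier work and Sec. 3 states the model. Sec. 4 presents and analyzes BPA, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

## 2. Related Work

**Beam selection and shared actions.** Müller et al. [2] and Asadi et al. [3] learn a cache content or a beam set that serves several users at once. They partition the context space and impose no quality constraint. Li et al. [1] add the constraint, using the Lagrangian method of Mahdavi et al. [4]. For one user per slot, the regret exponent $(\alpha+d)/(2\alpha+d)$ is classical [5][6], and our regret lower bound is a routine variant of that argument.

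**Constrained bandits.** For contextual bandits with general function classes, square-root regret and violation are now known without Slater's condition; see Ben Yahmed [7] and the references there. Sarkar and Sinha [8] treat adversarial contexts, and Pandit et al. [9] bound cancellation-free violation under Slater's condition. In these works an action serves one context. One can regard a crowd as one context with a summed cost, but Theorem 2(c) shows that this loses a factor $\sqrt N$ in the nonparametric term. To our knowledge, the dependence of the optimal violation on $N$ has not been determined before.

Aggarwal [10] separates signed from cancellation-free violation in online convex optimization with noisy constraints, using a two-point test for the first and moment matching for the second. Our $\sqrt{NT}$ lower bound is a two-point test of the same kind. Our bound on $V_+$ adapts the result of Juditsky and Nemirovski [11] that testing positivity is nearly as hard as estimation.

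**Tools.** BPA is optimistic about both rewards and constraints, as in Gangrade et al. [12]. It also draws on support constraints from the scenario approach [13], doubly robust estimation [14], and the auditing of a predictor against a family of test functions [15]. Lemma 2 is a standard entropy argument, familiar from parallel repetition [16]. The new step is to combine these ideas so that the vehicles remain almost uniformly distributed *given the decision*, with a deviation that can be audited in advance.

## 3. Problem Model

There are $M$ beams, of which $m$ are activated in each slot, with $1\le m<M$. Let $\mathcal P=\{p\in[0,1]^M:\sum_ip_i=m\}$. In slot $t\in[T]$, the policy sees $N$ vehicle contexts $x_{t,1},\dots,x_{t,N}\in[0,1]^d$ and chooses $p_t\in\mathcal P$. It then draws a set $I_t$ of $m$ beams with marginals $p_t$, for example by dependent rounding [17].

For each vehicle and each $i\in I_t$, the policy obtains a blockage-free sample $\mathsf u\in[0,1]$ and a throughput sample $\mathsf v\in[0,1]$. Their laws depend only on the beam and the context, and their means are $u_i(x)$ and $v_i(x)$. Given the contexts, all samples are independent. Feedback from slot $t$ can be used from slot $t+2$ onward.

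Fix a threshold $\rho\in(0,m)$ and put
$$q=\rho/m,\qquad g_i=u_iv_i,\qquad a_i=q-u_i .$$
Then $a(x)\cdot p=\rho-u(x)\cdot p$. The oracle knows the means and plays
$$p_t^*\in\arg\max_{p\in\mathcal P}\ \sum_jg(x_{t,j})\cdot p\quad\text{subject to}\quad a(x_{t,j})\cdot p\le0\ \text{ for all }j\in[N].\tag{1}$$
We measure
$$R=\mathbb E\sum_{t,j}g(x_{t,j})\cdot(p_t^*-p_t),\qquad V=\mathbb E\Big[\sum_{t,j}a(x_{t,j})\cdot p_t\Big]^+,\qquad V_+=\mathbb E\sum_{t,j}\big[a(x_{t,j})\cdot p_t\big]^+,$$
where the positive parts are taken inside the expectation.

**Assumption 1.** *The contexts are independent and uniform on $[0,1]^d$, with $1\le N\le T$ and $T\ge2$. For a known $\alpha\in(0,1]$, every $f\in\{u_i,v_i\}$ satisfies $|f(x)-f(y)|\le\|x-y\|_\infty^\alpha$. Program (1) is feasible for every $N$-tuple of contexts.*

This specializes the model of [1], which also allows varying traffic and drifting throughput. Our lower bounds carry over to such larger classes, but our upper bounds are not claimed for them. The constraint in [1] is strict. The lower bounds hold for that version as well: raise every $u_i$ in our instances by an amount tending to zero.

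Implied constants depend only on $M,m,\rho,\alpha,d$. Put
$$n=NT,\qquad \varepsilon=n^{-\alpha/(2\alpha+d)},\qquad J=\lceil n^{1/(2\alpha+d)}\rceil,\qquad K=J^d .$$
Divide the context space into $K$ equal cubes, called *cells*, and let $h(x)$ be the cell of $x$. We repeatedly use
$$n\varepsilon^2\le K\le2^dn\varepsilon^2,\qquad \varepsilon/2\le J^{-\alpha}\le\varepsilon,\qquad \varepsilon\ge n^{-1/2},\qquad T\varepsilon\ge1,\qquad N\le\sqrt n .\tag{2}$$

## 4. An Online Learning Algorithm

### 4.1. Algorithm Design Challenges

The first challenge is *how to respond to a crowd without following its estimation errors*. Low regret requires reacting to fluctuations of order $\sqrt N$ in the crowd's throughput. The decision can then correlate with the blockage errors, at a cost of $\sqrt N\varepsilon$. BPA solves a convex program whose solution is determined by a few vehicles and one summed vector. The law of any other vehicle, given this information, belongs to a polynomially large family. BPA estimates the mean violation under all these laws.

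The second challenge is *how to exclude bad decisions without excluding the oracle*. A vector that satisfies $N$ random constraints violates only about a $1/N$ fraction of all contexts. The oracle therefore passes tests that allow a loss of only about $\varepsilon$ per slot.

The third challenge is *selection bias*, since a beam is observed only on the crowds for which it was chosen. We correct it with clipped weights and treat the few poorly sampled cells separately.

### 4.2. Algorithm Design

We call the algorithm BPA, for Beam Prediction with Audits. As in [1][18], it removes the delay by running independent copies on the odd and even slots. Regret is additive and both violations are subadditive over the copies. It thus suffices to describe one copy, running for at most $T$ slots without delay.

Let $L=C_0\ln n$ for a sufficiently large constant $C_0$, and read $1/0$ as $\infty$. Exponents in expressions $n^{O(1)}$ do not depend on $C_0$.

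**Types.** Each vehicle receives an independent tolerance $\zeta$, uniform on $\{kn^{-M-4}:k\in[n^{M+3}]\}\subset(0,1/n]$. Its *type* $z=(h(x),\zeta)$ is uniform on a finite set $\Omega$. We write $\langle\cdot\rangle$ for the average over $\Omega$, and *mass* for uniform probability.

For $f\in\{a_i,g_i\}$, let $f(h)$ be the average of $f$ over cell $h$, regarded also as a function on $\Omega$. The corresponding observation $Y$ is $q-\mathsf u$ or $\mathsf{uv}$. BPA uses contexts only through their cells. Hence $Y$ has mean $f(h)$ given the past, the current types and $I_t$.

**Estimates and epochs.** Let $n_i(h)$ count the observations of beam $i$ in cell $h$. Let $\hat f(h)$ be their mean, rounded down to a multiple of $1/n$, or $0$ if there are none. Put
$$b_i(h)=\min\{2,\ 3\varepsilon+\sqrt{L/n_i(h)}\}.$$
Let $k_i$ count the slots in which beam $i$ was selected. An *epoch* ends whenever some $k_i$ reaches one of $1,2,4,\dots$, so there are $O(L)$ epochs. A superscript $\circ$ denotes a value at the start of the current epoch. Put
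$$\beta_i=\min\{2,\ L\sqrt{K/(Nk_i^\circ)}\}\ \ge\ \varepsilon .$$
A cell is *regular* if $b_i^\circ(h)\le\beta_i$ for all $i$, and *exceptional* otherwise. The same terms apply to types and vehicles. Let $H$ be the set of regular types, and define
$$\ell(h)=\begin{cases}\hat a^\circ(h)-\beta&h\text{ regular},\\ \hat a(h)-b(h)&h\text{ exceptional}.\end{cases}$$

**Tests.** For $p\in\mathcal P$, let $C(p)=\{(h,\zeta)\in H:\ell(h)\cdot p<\zeta\}$. These sets are cut out by halfspaces, so they form a family $\mathcal C$ of size at most $(|\Omega|+1)^{M+1}$. For $r\in[N]$, $C\in\mathcal C$ and $s\in(n^{-1}\mathbb Z\cap[0,N])^M$, let
$$A(r,C,s)=\Big\{(z_1,\dots,z_r)\in C^r:\ \sum_j\hat g^\circ(h_j)=s\Big\}.$$
If this set is nonempty, let $\mu_{r,C,s}$ be the density of the first coordinate of a uniform element of it, relative to the uniform law on $\Omega$. The test family $\mathcal W$ consists of $\mathbf 1_H$ and all functions
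$$\min\{\mu_{r,C,s},2\}\,\mathbf 1_{C_1\cap\dots\cap C_M},\qquad C_1,\dots,C_M\in\mathcal C .$$
It is fixed during the epoch and has size $n^{O(1)}$. Every test takes values in $[0,2]$ and vanishes outside $H$.

**Audits.** In slot $t$, BPA uses a symmetric rule $\pi_t:\Omega^N\to\mathcal P$ that is determined by the past and defined below. Averaging over fresh types, put
$$\bar\pi_{t,i}=\mathbb E\,\pi_{t,i},\qquad \mu_{t,i}(z)=\frac{\mathbb E[\pi_{t,i}\mid z_1=z]}{\bar\pi_{t,i}},\qquad \lambda_{t,i}=\min\{2,1/\mu_{t,i}\},$$
with $\mu_{t,i}=1$ if $\bar\pi_{t,i}=0$. Suppose that beam $i$ was selected in $\kappa_i$ earlier slots $t'$ of the current epoch. For $f\in\{a_i,g_i\}$ and $w\in\mathcal W$, define
$$F_t(w,f)=N\langle w\hat f^\circ\rangle+\frac1{\kappa_i}\sum_{t'}\sum_j\lambda_{t',i}(z_{t',j})\,w(z_{t',j})\big(Y_{t',j}-\hat f^\circ(h_{t',j})\big),$$
omitting the second term if $\kappa_i=0$. The associated radius is
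$$\gamma_i=L^2\big(\beta_i+\min\{N,\sqrt{N/\kappa_i}\}\big).$$
A vector $p\in\mathcal P$ *passes* if both of the following hold:

- (P1) $H\setminus C(p)$ has mass at most $L/N$.
- (P2) $\sum_ip_iF_t(w,a_i)\le2\gamma\cdot p$ for every $w\in\mathcal W$ supported in $C(p)$.

Let $S_t$ be the closed convex hull of the vectors that pass.

**Decision.** For the current types, put
$$\Gamma_i=\sum_{j\text{ regular}}\hat g_i^\circ(h_j)+\sum_{j\text{ exceptional}}(\hat g_i+b_i)(h_j)+F_t(\mathbf 1_H,g_i)-N\langle\mathbf 1_H\hat g_i^\circ\rangle+\gamma_i+L\sqrt N\beta_i .$$
The rule $\pi_t$ returns the lexicographically smallest solution of
$$\max_{p\in S_t}\ \Gamma\cdot p\quad\text{subject to}\quad \ell(h_j)\cdot p\le\zeta_j\ \text{ for all }j\in[N].\tag{3}$$
If (3) is infeasible, it returns a fixed element of $\mathcal P$.

**Algorithm 1: BPA (one copy).** In each slot $t$:

1. If an epoch begins, freeze $\hat a^\circ$, $\hat g^\circ$, $\beta$, $H$ and $\mathcal W$.
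2. Compute the audits $F_t$ and the set $S_t$.
3. Observe the contexts, draw the tolerances, and obtain $p_t$ from (3).
4. Draw $I_t$, record its feedback and the weights $\lambda_{t,i}$, and update the counts and means.

### 4.3. Regret and Violation Analysis

**Theorem 1.** *Under Assumption 1, BPA simultaneously satisfies*
$$V=O\big((\sqrt n+T\varepsilon)\log^3n\big),\qquad R=O\big((\sqrt n+\sqrt N\,T\varepsilon)\log^3n\big),\qquad V_+=O\big(n\varepsilon\log^3n\big).$$

*Proof.* Lemmas 1–3 establish the accuracy of the estimates. Lemmas 4 and 5 control one slot. We then sum over slots.

**Lemma 1.** *With probability $1-O(n^{-2})$, the following hold throughout the run.*

*(a) $|f(x)-\hat f(h(x))|\le b_i(h(x))$ for all $x$, $i$ and $f\in\{a_i,g_i\}$.*

*(b) The exceptional cells have mass at most $ML/N$.*

*(c) Each cell receives at most $2N/K+L$ vehicles per slot and at most $2n/K+L$ in total.*

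*Proof.* A function $f$ varies by at most $2\varepsilon$ within a cell, and rounding costs at most $\varepsilon$. So (a) follows from the Azuma–Hoeffding inequality and a union bound. Part (c) follows from Chernoff's bound.

For (b), only beams with $\beta_i<2$ can make a cell exceptional. For such a beam, put $k=k_i^\circ$ and $\Lambda=Nk/K$. Then $\Lambda\ge L$ and $\varepsilon\le\Lambda^{-1/2}$. A cell with $n_i^\circ(h)\ge\Lambda/2$ therefore has $b_i^\circ(h)\le(3+\sqrt{2L})/\sqrt\Lambda\le\beta_i$.

Let $l=\lceil LK/N\rceil$. If beam $i$ makes $l$ cells exceptional, then some $l$ cells receive fewer than $\Lambda l/2$ vehicles during some $k$ slots. For fixed cells and slots, this has probability at most $e^{-\Lambda l/8}\le e^{-L(k+l)/16}$. A union bound over $k$ and the at most $T^kK^l$ choices gives $O(n^{-2})$. Thus each beam makes fewer than $LK/N$ cells exceptional. □

**Lemma 2.** *Let $\phi:\Omega^r\to[0,1]$ be symmetric with mean at least $e^{-\xi}$, and let $\mu(z)=\mathbb E[\phi\mid z_1=z]/\mathbb E\phi$. Then*
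$$\langle\mathbf 1_{\mu<1/2}\rangle\le12\xi/r,\qquad\langle(\mu-2)^+\rangle\le2\xi/r,\qquad\big\langle|\min\{2,1/\mu\}-1|\big\rangle\le4\sqrt{\xi/r}.$$

*Proof.* The law with density $\phi/\mathbb E\phi\le e^\xi$ has relative entropy at most $\xi$ with respect to the uniform law. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence
$$\langle(\sqrt\mu-1)^2\rangle\le\langle\mu\ln\mu\rangle\le\xi/r .$$
The three integrands are pointwise at most $12(\sqrt\mu-1)^2$, $2(\sqrt\mu-1)^2$ and $4|\sqrt\mu-1|$, respectively. Apply Cauchy–Schwarz to the last one. □

**Lemma 3.** *With probability $1-O(n^{-2})$, we have $|F_t(w,f)-N\langle wf\rangle|\le\gamma_i$ for all $t$, $i$, $f\in\{a_i,g_i\}$ and $w\in\mathcal W$.*

*Proof.* If $\kappa_i=0$, the error is at most $4N\le\gamma_i$. For the remaining case, condition on the history at the start of an epoch at which Lemma 1(a) holds, and fix $f$ and $w$. Let $e=f-\hat f^\circ$, so that $|e|\le\beta_i\le2$ on $H$. The error is the average, over the $\kappa_i$ slots that selected beam $i$, of
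$$X=\sum_j\lambda(z_j)w(z_j)\big(Y_j-\hat f^\circ(h_j)\big)-N\langle we\rangle,$$
where slot and beam indices are suppressed. Note that $|X|\le12N$.

The probability that any beam is ever selected in a slot where its $\bar\pi$ is below $n^{-3}$ is at most $Mn^{-2}$. In every other slot, Lemma 2 applies with $\xi=L$ and $r=N$. Given the past and the event $i\in I$, each type has density $\mu$. Since $\lambda\mu=\min\{2\mu,1\}$,
$$\big|\mathbb E[X\mid\text{past},\,i\in I]\big|=N\big|\langle(\lambda\mu-1)we\rangle\big|\le24L\beta_i .$$

To bound the size of $X$, generate the feedback of beam $i$ whether or not it is selected. Given only the past, the $N$ summands are independent and bounded by $8$. The mean of $X$ is then $N\langle(\lambda-1)we\rangle$, which is at most $16\sqrt{NL}$ in absolute value by Lemma 2. By Hoeffding's inequality, $|X|>28\sqrt{NL}$ has probability at most $2e^{-L}$. Given also $i\in I$, it has probability at most $2n^3e^{-L}$.

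Replace $X$ by zero when $|X|>28\sqrt{NL}$ or $\bar\pi<n^{-3}$. The conditional mean is now at most $25L\beta_i$ in absolute value. Apply Azuma's inequality along the successive selections of beam $i$, revealing in each slot first whether $i$ is selected and then everything else. Except with probability $2e^{-L}$, the average of the first $\kappa$ modified terms has absolute value at most
$$25L\beta_i+56L\sqrt{N/\kappa}\le L^2\big(\beta_i+\sqrt{N/\kappa}\big).$$
A union bound over the $n^{O(1)}$ epochs, tests, slots and values of $\kappa$ completes the proof. □

Call the history before slot $t$ *good* if the conclusions of Lemmas 1(a), 1(b) and 3 hold for everything computed from it. It is good with probability $1-O(n^{-2})$. On a good history, $\ell(h)\le a(x)$ coordinatewise for $x\in h$. Since $\zeta\le1/n\le\varepsilon$, every $p\in\mathcal P$ with $\ell(h)\cdot p\le\zeta$ also satisfies
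$$a(x)\cdot p\le\begin{cases}3\beta\cdot p&h\text{ regular},\\ 3b(h)\cdot p&h\text{ exceptional},\end{cases}\qquad\text{for all }x\in h.\tag{4}$$

**Lemma 4.** *Fix a good history.*

*(a) With probability at least $1-n^{-2}$, the oracle's vector $p_t^*$ is feasible for (3).*

*(b) If $p\in S_t$ and $w=\min\{\mu_{r,C(p),s},2\}$, then $N\langle wa\rangle\cdot p\le4\gamma\cdot p$.*

*Proof.* (a) We use the following form of the $\epsilon$-net theorem [19]. Suppose that a family of sets induces at most $\Pi$ patterns on any $2N$ points, and let $y\ge8/N$. Then $N$ independent samples miss some member of measure greater than $y$ with probability at most $2\Pi\,2^{-yN/2}$.

Apply this to the sets $\{x:a(x)\cdot p>0\}$, with $\Pi=(2N+1)^M$ and $y=L/N$. With probability at least $1-n^{-2}$, the set $Q=\{x:a(x)\cdot p_t^*>0\}$ has measure at most $L/N$.

If $(h,\zeta)\in H\setminus C(p_t^*)$, then $\ell(h)\cdot p_t^*>0$, so $h\subset Q$. This gives (P1). If $w$ is supported in $C(p_t^*)$, then (4) gives
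$$N\langle wa\rangle\cdot p_t^*\le N\cdot\frac LN\cdot2\cdot3\beta\cdot p_t^*\le\gamma\cdot p_t^*,$$
because only $Q$ contributes positively. Lemma 3 now gives (P2), so $p_t^*\in S_t$. The vehicle constraints of (3) hold because $\ell\le a$.

(b) Let $p'$ be a convex combination of passing vectors. By Carathéodory's theorem, $M$ such vectors $p^1,\dots,p^M$ suffice. Put $C'=\bigcap_kC(p^k)$. The test $w\mathbf 1_{C'}$ belongs to $\mathcal W$ and is supported in each $C(p^k)$. By (P2), Lemma 3 and linearity,
$$N\langle w\mathbf 1_{C'}a\rangle\cdot p'\le3\gamma\cdot p' .$$
By (P1), $H\setminus C'$ has mass at most $ML/N$. On the support of $w$, (4) gives $a\cdot p'\le3\beta\cdot p+\|p-p'\|_1$. Hence
$$N\langle wa\rangle\cdot p'\le3\gamma\cdot p'+2ML\big(3\beta\cdot p+\|p-p'\|_1\big).$$
Let $p'\to p$ and use $6ML\le L^2$. □

We next describe what the decision reveals about the crowd. If (3) has solution $p$, define the *certificate* $\sigma=(B,(z_j)_{j\in B},s)$ by
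$$B=\{j:z_j\notin C(p)\},\qquad s=\sum_{j\notin B}\hat g^\circ(h_j).$$
Thus $B$ consists of the exceptional vehicles and those whose constraints are tight. If (3) is infeasible, put $\sigma=\bot$. Write
$$D_t=\sum_ja(x_{t,j})\cdot p_t,\qquad \eta_i=\sum_{j\text{ exceptional}}b_i(h_j).$$

**Lemma 5.** *The history and $\sigma$ determine $p_t$. Given a good history, with probability $1-O(n^{-2})$ over $\sigma$,*
$$\mathbb E[D_t\mid\text{history},\sigma]\le(11\gamma+3\eta)\cdot p_t .$$

*Proof.* The first claim is clear for $\sigma=\bot$. Otherwise, $\sigma$ determines $\Gamma$. Let $p$ be the solution of (3), and drop the constraints of the vehicles outside $B$. Suppose that some $p'$ in the relaxed program beats $p$, in objective or in the lexicographic tie-break. Then so does every point of the segment $(p,p']$. The dropped constraints are strict at $p$, so points of this segment near $p$ are feasible for (3), a contradiction. Hence $p$ solves the relaxed program, which depends only on $\sigma$.

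Put $r=N-|B|$. A crowd with certificate $\sigma$ has the prescribed types on $B$, and its other types form an element of $A(r,C(p),s)$. Conversely, any such crowd has the same $\Gamma$ and the same relaxed program, and $p$ satisfies its other constraints strictly. It therefore has solution $p$ and certificate $\sigma$. It follows that, given $\sigma$, the types outside $B$ are uniform on $A(r,C(p),s)$. This set has probability at least $\Pr(\sigma)$ in $\Omega^r$.

We claim that, with probability $1-O(n^{-2})$,
$$\sigma\ne\bot,\qquad|B|\le3ML,\qquad\Pr(\sigma)\ge e^{-L^2}.\tag{5}$$
The first condition follows from Lemma 4(a). For the second, Lemma 1(b) and Chernoff's bound give at most $2ML$ exceptional vehicles, except with probability $e^{-L/3}$. Given the cells, any $M+1$ vectors $\ell(h_j)$ are linearly dependent. Their constraints can all be tight only if their tolerances satisfy a fixed nontrivial linear equation, which has probability at most $n^{-M-3}$. So more than $M$ constraints are tight with probability at most $N^{M+1}n^{-M-3}\le n^{-2}$. For the third condition, the number of certificates with $|B|\le3ML$ is at most
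$$(N|\Omega|+1)^{3ML}(nN+1)^M\le e^{L^2/2}.$$
Those of probability below $e^{-L^2}$ thus have total probability at most $e^{-L^2/2}$. This proves the claim.

Now assume (5). If $r\ge1$, write $\mu=\mu_{r,C(p),s}$ as $\min\{\mu,2\}+(\mu-2)^+$. Apply Lemma 4(b) to the first part. Apply (4) and Lemma 2, with $\xi=L^2$, to the second. The vehicles outside $B$ contribute
$$r\langle\mu a\rangle\cdot p\le4\gamma\cdot p+2L^2\cdot3\beta\cdot p\le10\gamma\cdot p$$
to the conditional expectation. By (4), the regular vehicles in $B$ contribute at most $9ML\beta\cdot p\le\gamma\cdot p$, and the exceptional vehicles at most $3\eta\cdot p$. □

**Summing the radii.** We show that
$$\mathbb E\sum_t\beta\cdot p_t=O(LT\varepsilon),\qquad\mathbb E\sum_t\gamma\cdot p_t=O\big(L^3(T\varepsilon+\sqrt n)\big),\qquad\mathbb E\sum_t\eta\cdot p_t=O(L^3T\varepsilon).\tag{6}$$
Since $I_t$ has marginals $p_t$, it suffices to sum each radius over the slots that select its beam.

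The epoch rule ensures $k_i^\circ\ge k_i/2$. So the sum of $\beta_i$ is at most $2+\sum_{k\le T}L\sqrt{2K/(Nk)}$, which is $O(LT\varepsilon)$ by (2). The sum of $\min\{N,\sqrt{N/\kappa_i}\}$ is at most $N+2\sqrt n\le3\sqrt n$ in each epoch. These two facts give the first two bounds.

For the third, work on the event of Lemma 1, whose complement contributes $O(1)$. If any cell is exceptional, then $N/K\le ML$. Each cell then receives $O(L)$ vehicles per slot and at most $2\varepsilon^{-2}+L$ in total. After the first $O(L)$ observations of beam $i$ in a cell, the $\nu$-th observation arrives in a slot that starts with $n_i(h)\ge\nu/2$. One cell therefore contributes at most
$$O(L)+\sum_{\nu\le2\varepsilon^{-2}+L}\big(3\varepsilon+\sqrt{2L/\nu}\big)=O(L/\varepsilon).$$
There are $O(L)$ epochs, each with at most $MLK/N=O(LT\varepsilon^2)$ exceptional cells. This proves (6).

In what follows, events of probability $O(n^{-2})$ per slot contribute $O(1)$ in total, since a slot costs at most $mN$.

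**Violation.** The variables $\Delta_t=D_t-\mathbb E[D_t\mid\text{history},\sigma]$ are martingale differences. Let $\bar a=\mathbb E\,a(x)$. Conditional expectation minimizes mean squared error, and $p_t$ is determined by the history and $\sigma$. Hence
$$\mathbb E\Delta_t^2\le\mathbb E(D_t-N\bar a\cdot p_t)^2\le m\,\mathbb E\Big\|\sum_ja(x_{t,j})-N\bar a\Big\|_2^2\le mMN .$$
Thus $\mathbb E|\sum_t\Delta_t|\le M\sqrt n$. Lemma 5 and (6) give the bound on $V$.

Whenever the history is good and (3) is feasible, (4) gives $\sum_j[a(x_{t,j})\cdot p_t]^+\le3(N\beta+\eta)\cdot p_t$. By (6), this gives the bound on $V_+$.

**Regret.** Fix a good history and put $G=\sum_jg(x_{t,j})$. The sum $\sum_{j\text{ regular}}(g_i(x_{t,j})-\hat g_i^\circ(h_j))$ can be written as a sum of $N$ independent terms bounded by $\beta_i$. Except with probability $O(n^{-2})$, it lies within $L\sqrt N\beta_i$ of its mean $N\langle\mathbf 1_H(g_i-\hat g_i^\circ)\rangle$. Lemmas 1(a) and 3 then give
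$$0\le\Gamma_i-G_i\le2\big(\gamma_i+L\sqrt N\beta_i+\eta_i\big).$$
On the event of Lemma 4(a), we have $\Gamma\cdot p_t\ge\Gamma\cdot p_t^*$. Therefore $G\cdot(p_t^*-p_t)\le(\Gamma-G)\cdot p_t$, and (6) completes the proof of Theorem 1. □

## 5. Performance Limits

Call a policy *competitive* if $R\le qn/256$ on every instance satisfying Assumption 1. This requirement allows linear regret. By Theorem 1, BPA meets it for all large $T$.

**Theorem 2.** *Under Assumption 1, the following bounds hold in the worst case over instances.*

*(a) Every competitive policy has $V=\Omega(\sqrt n+T\varepsilon)$.*

*(b) Every competitive policy has $V_+=\Omega(n\varepsilon/\log^{5/2}n)$.*

*(c) Replace the constraints in (1) by the single constraint $\sum_ja(x_{t,j})\cdot p\le0$. Every policy that is competitive against this stronger oracle has $V=\Omega(\sqrt N\,T\varepsilon)$.*

*(d) Every policy has $R=\Omega(\sqrt n+\sqrt N\,T\varepsilon)$.*

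*Proof.* All samples in our instances are Bernoulli. We reveal the feedback of every beam without delay, which can only help the policy. The *transcript* consists of the contexts, this feedback and the policy's random bits.

Put $\delta=c\varepsilon$ for a sufficiently small constant $c$. On each cell $h$, define
$$\varphi(x)=\min\{1,\ 16dJ\operatorname{dist}_\infty(x,\partial h)\}.$$
It equals $1$ on at least $7/8$ of the cell. Let $\psi$ be $\varphi$ times the affine function of the first coordinate that runs from $-1$ to $1$ across the cell. Then $\psi(x)$ is symmetrically distributed on each cell, and $\mathbb E\psi^2\ge1/3-1/8\ge1/5$.

Multiply $\delta\varphi$ or $\delta\psi$ on each cell by any coefficient in $[-1,1]$. The increments of the resulting function are at most
$$\delta\min\{2,\ 18dJ\|x-y\|_\infty\}\le36dc\,\|x-y\|_\infty^\alpha .$$
So all perturbations below satisfy the Hölder condition.

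We assign independent, identically distributed labels $\theta_h$ to the cells, and the means on cell $h$ depend only on $\theta_h$. Expectations include the labels. Changing one label changes the law of the transcript by relative entropy $O(n\delta^2/K)=O(c^2)$. By Pinsker's inequality, the change in total variation is at most some $\tau=O(c)$, which we take as small as needed.

**Lemma 6.** *For every function $\chi\ge0$ of the label and all $t,j,i$,*
$$\mathbb E\big[\chi(\theta_{h(x_{t,j})})\,\varphi(x_{t,j})\,p_{t,i}\big]\ \ge\ \mathbb E\chi(\theta)\cdot\big(\mathbb E[\varphi(x_{t,j})p_{t,i}]-\tau\big).$$

*Proof.* Let $\mathcal H$ consist of the transcript before slot $t$ and all random bits. The contexts of slot $t$ are independent of $\mathcal H$ and the labels. Averaging $\mathbf 1\{x_{t,j}\in h\}\varphi(x_{t,j})p_{t,i}$ over them gives a function $\Phi_h(\mathcal H)\in[0,1/K]$. Conditioning on $\theta_h$ changes the law of $\mathcal H$ by at most $\tau$ in total variation, so $\mathbb E[\Phi_h\mid\theta_h]\ge\mathbb E\Phi_h-\tau/K$. Multiply by $\chi(\theta_h)$, take expectations and sum over $h$. □

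For (a)–(c), set $v_1=1$, and set $u_i=q$ and $v_i=0$ for $i\ge2$. We choose $u_1$ within $2\delta$ of $q$. Any $p$ with $p_1=0$ is feasible, and $a(x)\cdot p=(q-u_1(x))p_1$.

Write $\bar p=T^{-1}\sum_t\mathbb E\,p_{t,1}$. If the oracle may choose $p_1=1$ with probability at least $\omega$, the average regret is at least $n(q(\omega-\bar p)-4\delta)$. For $\delta\le q/1024$, a competitive policy therefore has
$$\bar p\ge\omega-1/128.\tag{7}$$

**Part (a).** Let $u_1=q-\delta\theta_h\varphi$, where $\theta_h=1$ with probability $1/(4N)$ and $\theta_h=0$ otherwise. A crowd avoids all cells with label $1$ with probability at least $3/4$. So $\bar p\ge5/8$ by (7). Since $\mathbb E[\varphi p_{t,1}]\ge\mathbb E\,p_{t,1}-1/8$, Lemma 6 gives
$$V\ge\delta n\cdot\frac1{4N}\Big(\frac58-\frac18-\tau\Big)\ge\frac{\delta T}{16}.$$

For the other term, compare $u_1\equiv q$ with $u_1\equiv q-c/\sqrt n$. Their transcripts are within $1/4$ in total variation. The first instance has $\bar p\ge127/128$ by (7). The second therefore has $\bar p\ge5/8$ and $V\ge5c\sqrt n/8$.

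**Part (b).** Put $r=\lceil2\log_2K\rceil+6$. On $\{-r,\dots,r\}$, let $P_{\rm odd}$ and $P_{\rm even}$ assign probability $2\cdot4^{-r}\binom{2r}{r+\theta}$ to the odd and even values of $\theta$, respectively. Set
$$u_1=q-\delta\,y(\theta_h)\varphi,\qquad y(\theta)=(1-\theta^2)/r^2\in[-1,1].$$
A finite difference of order $2r$ annihilates polynomials of lower degree. So $y(\theta)$ has the same moments of orders $0,\dots,r-1$ under both priors.

We show that the two transcripts are close. Given the contexts, different cells are independent. Consider a cell with $\nu$ vehicles. Relative to Bernoulli$(q)$ samples, the likelihood ratio of its blockage samples for beam $1$ is $\prod_{l\le\nu}(1+y(\theta)X_l)$, where
$$X_l=-\frac{\delta\varphi(x_l)(\mathsf u_l-q)}{q(1-q)} .$$
Under the reference law, the $X_l$ are independent and centered, with variance at most $s_0=\delta^2/(q(1-q))$. Their products over distinct subsets are orthogonal. The difference of the two mixture likelihood ratios thus has second moment at most $4\sum_{k\ge r}\binom\nu ks_0^k$.

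We have $\mathbb E\binom\nu k\le(n/K)^k/k!$ and $ns_0/K\le1$. The average of this second moment over the contexts is therefore at most $8/r!$. Applying Cauchy–Schwarz and summing over cells bounds the total variation by $K\sqrt{2/r!}\le1/4$.

Under $P_{\rm odd}$ we have $u_1\ge q$ everywhere, so $\bar p\ge127/128$. Hence $\bar p\ge5/8$ under $P_{\rm even}$. Also $y(0)=r^{-2}$ and $P_{\rm even}(0)\ge r^{-1/2}$. Lemma 6 with $\chi=\mathbf 1\{\theta=0\}$ gives $V_+\ge\delta nr^{-5/2}/4$, and $r=O(\log n)$.

**Parts (c) and (d).** Let the labels be uniform signs, and put $Z_t=\sum_j\theta_{h(x_{t,j})}\psi(x_{t,j})$. Given the labels, its terms are independent, symmetric and bounded by $1$, with variance at least $1/5$. Thus $\mathbb EZ_t^4\le8(\mathbb EZ_t^2)^2$, and the Paley–Zygmund inequality gives
$$\Pr(Z_t\le-\sqrt N/4)\ge1/64,\qquad\mathbb EZ_t^+\ge\sqrt N/256 .$$

Let $m_h=\mathbb E[\theta_h\mid\mathcal H]$, with $\mathcal H$ as in Lemma 6. The quantity $\mathbb E|m_h|$ is the total variation between the laws of $\mathcal H$ under $\theta_h=\pm1$. So $\mathbb E\,m_h^2\le\tau$. Given $\mathcal H$, the terms $m_{h(x_{t,j})}\psi(x_{t,j})$ are independent and centered. Hence
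$$|\mathbb E[p_{t,1}Z_t]|=\Big|\mathbb E\Big[p_{t,1}\sum_jm_{h(x_{t,j})}\psi(x_{t,j})\Big]\Big|\le\sqrt{N\tau}.\tag{8}$$

For (c), take $u_1=q-\delta(\theta_h\psi+1/(4\sqrt N))$. The stronger oracle may choose $p_1=1$ whenever $Z_t\le-\sqrt N/4$. So (7) gives $\bar p\ge1/128$, and by (8),
$$V\ge\delta\sum_t\mathbb E\big[p_{t,1}(Z_t+\sqrt N/4)\big]\ge\delta T\sqrt N\big(1/512-\sqrt\tau\big).$$

For (d), take $u_i\equiv q$ for all $i$, $v_1=1/2+\delta\theta_h\psi$, and $v_i\equiv1/2$ for $i\ge2$. Then
$$R=q\delta\sum_t\mathbb E[Z_t^+-p_{t,1}Z_t]\ge q\delta T\sqrt N\big(1/256-\sqrt\tau\big).$$
Finally, replace $v_1$ by the constants $1/2\pm c/\sqrt n$. The two transcripts are within $1/4$ in total variation, so the two regrets sum to at least $3qc\sqrt n/4$. □

The last theorem shows exactly when the regret requirement is needed to force a nonparametric violation.

**Theorem 3.** *Under Assumption 1:*

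*(a) If $N<M$, every policy has $V=\Omega(T^{(\alpha+d)/(2\alpha+d)})$ on some instance.*

*(b) If $N\ge M$, some policy has $V=O(\sqrt{n\log n})$ on every instance.*

*Proof.* (a) Use the setting of the previous proof, with labels uniform on $[M]$. Put $p_0=(m-1)/(M-1)$ and
$$v_i\equiv1,\qquad u_i=q-\delta\varphi\cdot\big(\mathbf 1\{i=\theta_h\}-p_0/m\big).$$
Then $a(x)\cdot p=\delta\varphi(x)(p_{\theta_{h(x)}}-p_0)$. A crowd of fewer than $M$ vehicles misses some label $k$. The vector with $p_k=1$ and all other coordinates equal to $p_0$ is feasible for it, so Assumption 1 holds.

Apply Lemma 6 with $\chi=\mathbf 1\{\theta=i\}$ and sum over $i$. Since $m/M-p_0\ge M^{-2}$,
$$\mathbb E[a(x_{t,j})\cdot p_t]\ge\delta\Big(\Big(\frac mM-p_0\Big)\mathbb E\varphi-\tau\Big)\ge\delta\Big(\frac7{8M^2}-\tau\Big).$$
Hence $V=\Omega(n\varepsilon)$, which gives the claim.

(b) The sets $\{p\in\mathcal P:a(x)\cdot p\le0\}$ are compact and convex, and lie in an affine space of dimension $M-1$. Any $M$ of them intersect by Assumption 1. By Helly's theorem they all contain a common point $p^\dagger$, and so $\bar a\cdot p^\dagger\le0$.

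Remove the delay as in Sec. 4.2 and ignore the contexts. For each beam, compute the sample mean of $q-\mathsf u$ minus $\sqrt{L/(Nk_i)}$, taking $-\infty$ for an untried beam. Select the $m$ beams with the smallest values. The observations of beam $i$ are independent with mean $\bar a_i$. So with probability $1-O(n^{-2})$, every sample mean is within $\sqrt{L/(Nk_i)}$ of $\bar a_i$ throughout.

At most $M$ slots select an untried beam. In every other slot, comparison with $p^\dagger$ gives $\bar a\cdot p_t\le2\sum_{i\in I_t}\sqrt{L/(Nk_i)}$. Hence $N\sum_t\bar a\cdot p_t\le O(N+\sqrt{Ln})$. The martingale $\sum_t(D_t-N\bar a\cdot p_t)$ adds $O(\sqrt n)$ to $V$. □

For fixed $N\ge M$, Theorems 2(a) and 3(b) show that the trade-off between regret and violation is abrupt. The violation exponent can be as low as $1/2$, but every exponent below $(\alpha+d)/(2\alpha+d)$ forces linear worst-case regret.

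## 6. Concluding Remarks

For stationary Hölder channels and independent uniform traffic with $N\le T$, the optimal violation of a competitive beam selection policy is $\tilde\Theta(\sqrt{NT}+T(NT)^{-\alpha/(2\alpha+d)})$. It is attainable together with near-optimal regret. Once $N\ge T^{d/(4\alpha+d)}$, the context dimension no longer affects its exponent. The gain concerns net violation only, since the shortfalls of individual vehicles still sum to $\tilde\Omega(NT\varepsilon)$ in the worst case.

BPA uses the known traffic law and enumerates a large family of tests, so it establishes the rate without being a practical scheduler. The exact logarithmic factors, the dependence on $M$, and the case of unknown traffic remain open.
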